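# LOCAL LINEAR FITTING UNDER NEAR EPOCH DEPENDENCE: SHARP UNIFORM RATES WHERE THE DESIGN DENSITY IS SMALL

Claude

*Autonomous unpublished manuscript*

The uniform error bound of Li, Lu, and Linton (2012, *Econometric Theory* 28, 935–958) for local linear regression under near epoch dependence divides both the bias and the stochastic error by $a_T$, the smallest value of the design density on the set considered. For densities that vary moderately over one bandwidth, we prove a nonasymptotic bound in which the bias is not inflated and the leading stochastic term is divided only by the square root of the density. Dependence and heavy tails enter through two explicit quantities. When these are negligible, and under further regularity conditions, we find the exact limit of the standardized maximal deviation, which shows that the square root cannot be improved. Under geometric dependence, with a regular light-tailed design in $\mathbb R^d$ and more than $2+d/2$ bounded conditional moments, the estimator attains the rate $\{\log T/(Ta_T)\}^{2/(d+4)}$ on sets that may omit only polylogarithmically many observations. This rate is minimax when $Ta_T$ grows polynomially.

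## 1. INTRODUCTION

Time series regressors often have unbounded support, so uniform error bounds for regression estimators are needed on sets that grow with the sample size $T$. Let $\hat g$ be the local linear estimator, with bandwidth $h$, of a regression function $g$ on $\mathbb R^d$, and let $f$ be the design density. Li, Lu, and Linton (2012, Theorem 2.1) extended a result of Hansen (2008) from mixing to near epoch dependent (NED) data. For bounded $fg''$ and expanding balls $\mathcal D$, their bound is

$$\sup_{x\in\mathcal D}|\hat g(x)-g(x)|=O_P\Big(\frac{\rho_T+h^2}{a_T}\Big),\qquad \rho_T=\Big(\frac{\log T}{Th^d}\Big)^{1/2},\qquad a_T=\inf_{x\in\mathcal D}f(x).\tag{1.1}$$

Whatever the bandwidth, this gives consistency only if $a_T$ is of larger order than $(\log T/T)^{2/(d+4)}$.

This paper determines how the error depends on the density. Suppose that $f$ varies moderately over one bandwidth. Under explicit conditions linking $a_T$, $h$, the moments, and the dependence, we replace the right side of (1.1) by

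$$O_P\big(\rho_T/\sqrt{a_T}+h^2\big).\tag{1.2}$$

Under somewhat stronger conditions we obtain the exact constant for the standardized stochastic error. For geometric dependence, regular light-tailed designs, and more than $2+d/2$ conditional moments, uniform consistency extends down to $a_T=(\log T)^A/T$ for some constant $A$.

The dependence framework is that of Lu and Linton (2007). It admits autoregressions that are not mixing (Andrews, 1984). Let $\{\varepsilon_t\}$ be stationary with $\alpha$-mixing coefficients $\alpha(m)\to0$, and put $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$.

**DEFINITION 1.** *A process $(e_t,X_t)=\Psi(\varepsilon_t,\varepsilon_{t-1},\dots)$ in $\mathbb R\times\mathbb R^d$ is NED in $L_1$ if there are measurable approximations $(e_t^{(m)},X_t^{(m)})=\Psi_m(\varepsilon_t,\dots,\varepsilon_{t-m+1})$ such that*

$$v(m):=\mathbb E|e_t-e_t^{(m)}|+\mathbb E\|X_t-X_t^{(m)}\|\to0.$$

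Normalization by $\sqrt f$ is familiar for independent data. Stute (1984) and Einmahl and Mason (2000) found exact constants on fixed compact sets. Giné, Koltchinskii, and Zinn (2004) and Giné, Koltchinskii, and Sakhanenko (2004) treated weighted suprema of density estimators over the whole space. Gaïffas (2009) obtained design-dependent uniform rates in univariate regression.

For dependent data, Yuan and Spindler (2022) carried the classical optimal rate of local linear fitting over to NED random fields. Chen and Christensen (2015) allowed expanding sets for series estimators with $\beta$-mixing regressors and martingale difference errors. Their bound contains the inverse square root of the least eigenvalue of a Gram matrix, the series analogue of our factor. Gaussian approximations under other dependence conditions appear in Liu and Wu (2010), in Cattaneo, Masini, and Underwood (2022), and, for sieves on expanding sets, in Luo and Zhou (2026). We know of no earlier proof of (1.2), or of its exactness, for local linear fitting with NED data and $a_T\to0$.

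The proof of (1.1) applies a mixing inequality at every point of a grid and pays a polynomial remainder at each. We instead bound the conditional means and covariances of block sums at all grid points at once, by a quantity that does not depend on the grid. What remains is a martingale with the correct local variance. This step uses the Fourier representation of the kernel, as in Bierens (1983) and Andrews (1995), to control a coefficient of the type studied by Dedecker and Prieur (2005). Truncation combined with martingale approximation also appears in Jiang (2009). Our Gaussian comparison adapts the smooth maximum argument of Chernozhukov, Chetverikov, and Kato (2013) and its martingale version by Belloni and Oliveira (2018).

Section 2 states the results for the estimator, and Section 3 those for general kernel averages. Section 4 applies them far into the tails of the design. Lemmas and proofs are in two appendixes.

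## 2. UNIFORM CONVERGENCE RATES OF THE LOCAL LINEAR ESTIMATOR

Let $g(x)=\mathbb E(Y_t|X_t=x)$ and $e_t=Y_t-g(X_t)$. For a function $H$ on $\mathbb R^d$, write $H_t(x)=H((X_t-x)/h)$. The estimator $\hat g(x)$ is the intercept $c_0$ in the minimizer of

$$\sum_{t=1}^T\{Y_t-c_0-c_1^\top(X_t-x)\}^2K_t(x),$$

and is zero if the minimizer is not unique. Let $\tilde g$ be the same fit with $g(X_t)$ in place of $Y_t$, so that $\hat g-\tilde g$ is the stochastic error.

Throughout, $T\ge3$, $1/T\le h\le1$, and $\mathcal D=\mathcal D_T$ is a nonempty set with $a_T>0$. Fix $p>2$ and $C_0\ge1$, and put

$$L=\log T,\qquad s=1-2/p,\qquad \pi(x)=h^df(x),\qquad \bar K(u)=(1+\|u\|^2)^{3/2}K(u).$$

Probabilities are outer probabilities where necessary. We use the following conditions.

**A1.** $K$ is a probability density. The functions in $\mathcal H=\{K,\ u_iK,\ u_iu_jK,\ \bar K:\ i,j\le d\}$ are bounded, integrable, and Lipschitz. Set $\gamma=1$ if their Fourier transforms are integrable, and $\gamma=1/(d+1)$ otherwise.

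**A2.** (a) $\mathcal D$ can be covered by at most $T^{C_0}$ unit balls. For $x\in\mathcal D$, we have $\int\bar K(u)f(x+hu)\,du\le C_0f(x)$, and the least eigenvalue of

$$\Omega(x)=\int\binom1u\binom1u^{\!\top}K(u)\frac{f(x+hu)}{f(x)}\,du$$

is at least $1/C_0$.

(b) $g$ is differentiable, and $|g(z)-g(x)-g'(x)^\top(z-x)|\le b(x)\|z-x\|^2$ whenever $x\in\mathcal D$ and $K((z-x)/h)>0$.

**A3.** (a) $\{(e_t,X_t)\}$ is NED in $L_1$, and $\mathbb E|e_t|^p<\infty$.

(b) For $x\in\mathcal D$, $\mathbb E[|e_t|^p\bar K_t(x)]\le C_0\sigma(x)^p\pi(x)$, where $\sigma(x)\ge1/C_0$.

**Remark 2.1.** The Gaussian kernel and products of compactly supported Lipschitz univariate kernels satisfy A1 with $\gamma=1$.

The local conditions in A2(a) hold for large $T$ if $f''$ is bounded, $\int\|u\|^2\bar K<\infty$, and $h^2/a_T\to0$, because then $\|f'\|^2\le Cf$. The last requirement is already needed for (1.1) to tend to zero. Section 4 allows much smaller $a_T$.

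We impose NED on $e_t$ rather than $Y_t$. For Lipschitz $g$ the two are equivalent, with comparable coefficients. The functions $b$ and $\sigma$ may be unbounded, so conditional heteroskedasticity is allowed.

Two quantities carry the effects of dependence and heavy tails. The first measures repeated visits to kernel windows. With $\Lambda_t(x)=\{1+|e_t|/\sigma(x)\}\bar K_t(x)$ and $\tau(m)=\alpha(m)+v(m)/h$, define

$$\omega_j=\sup_{x,y\in\mathcal D}\frac{\mathbb E[\Lambda_0(x)\Lambda_j(y)]+\pi(x)\pi(y)}{\sqrt{\pi(x)\pi(y)}},\qquad \Gamma_T=\sum_{j=1}^T\min\Big\{\omega_j,\Big(\frac{\tau(\lceil j/2\rceil)}{h^da_T}\Big)^{s}\Big\}.\tag{2.1}$$

The second is a remainder. With $\bar\tau(m)=\alpha(m)^\gamma+v(m)/h$ and $0<\zeta\le1$, define

$$\mu_T=\mathbb E\Big[(1+|e_t|)^p\sup_{x\in\mathcal D}\bar K_t(x)\Big],\qquad \delta_T(\zeta)=\min_{m\ge1}\Big\{\frac{mL}T+\frac{\bar\tau(m)}\zeta\Big\},\tag{2.2}$$

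$$R_T(\zeta)=h^{-d}(\mu_T/\zeta)^{1/p}\,\delta_T(\zeta)^{1-1/p},\qquad R_T=R_T(1).\tag{2.3}$$

Note that $\mu_T=O(1)$ and $R_T(\zeta)\le R_T/\zeta$.

**THEOREM 2.1.** *Let A1–A3 hold. There are $c,C>0$, depending only on $d,p,K,C_0$, such that for every $\zeta\in[T^{-2},1]$, with probability at least $1-C\zeta$,*

$$|\hat g(x)-g(x)|\le C\Big\{b(x)h^2+\sigma(x)\rho_T\sqrt{\frac{1+\Gamma_T}{f(x)}}+\frac{R_T(\zeta)}{f(x)}\Big\}\tag{2.4}$$

*simultaneously for all $x\in\mathcal D$ that satisfy*

$$\rho_T\sqrt{(1+\Gamma_T)/f(x)}+R_T(\zeta)/f(x)\le c.\tag{2.5}$$

*In particular, suppose that $b$ and $\sigma$ are uniformly bounded and that*

$$\rho_T/\sqrt{a_T}\to0,\qquad\Gamma_T=O(1),\qquad R_T=O(\rho_T\sqrt{a_T}).\tag{2.6}$$

*Then*

$$\sup_{x\in\mathcal D}|\hat g(x)-g(x)|=O_P\big(\rho_T/\sqrt{a_T}+h^2\big).\tag{2.7}$$

*The rate holds almost surely if (2.6) holds with $R_T(\zeta_T)$ in place of $R_T$, for a summable sequence $\zeta_T\in[T^{-2},1]$.*

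**Remark 2.2.** Let $f_{0j}$ be the density of $(X_0,X_j)$. Suppose that $f$ is bounded and, for some $j^*$,

$$f_{0j}(x,y)\le C_0\sqrt{f(x)f(y)},\qquad j\ge j^*.\tag{2.8}$$

This holds for nondegenerate stationary Gaussian regressors whose autocovariances tend to zero. If $\alpha(m)=O(m^{-\theta})$ and $v(m)=O(m^{-\nu})$ with $\theta s>1$ and $\nu s>1$, then

$$\begin{aligned}\Gamma_T&\le C(j^*-1)+Ch^{ds}\{(h^{2d}a_T)^{-1/\theta}+(h^{2d+1}a_T)^{-1/\nu}\},\\ \delta_T(1)&\le C\{(L/T)^{\gamma\theta/(\gamma\theta+1)}+h^{-1/(\nu+1)}(L/T)^{\nu/(\nu+1)}\}.\end{aligned}\tag{2.9}$$

If $\alpha$ and $v$ decay geometrically and $Th^da_T\ge1$, then for $\zeta\ge T^{-2}$,

$$\Gamma_T\le C(j^*-1)+Ch^{ds}L+1/T,\qquad\delta_T(\zeta)\le CL^2/T.\tag{2.10}$$

In the geometric case, (2.6) therefore follows from $h^{ds}L=O(1)$ and $T^{1-2/p}h^da_T\ge L^3$.

**Remark 2.3.** The improvement on (1.1) does not depend on (2.6) or (2.8). Assume A1–A3, with $f,b,\sigma$ bounded and $\mathbb E[\Lambda_0(x)\Lambda_j(y)]\le Ch^{2d}$ for $x,y\in\mathcal D$ and $j\ge j^*$. Local moment bounds of this kind are assumed by Hansen (2008) and used at (A.17) and (A.23) of Li et al. (2012). Let $\alpha(m)=O(m^{-\theta})$ and $v(m)=O(m^{-\nu})$, and let condition A4 of Li et al. hold with $p_0=p$, $\theta_0=\theta$, and $v_1(m)=m^{-\nu}$. Then

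$$\Gamma_T=O(1)+o(1/a_T),\qquad R_T=o(\rho_T).\tag{2.11}$$

If $a_T\to0$ and $\rho_T/a_T=O(1)$, the uniform error is thus $O_P(h^2)+o_P(\rho_T/a_T)$. Both terms are of smaller order than in (1.1). Appendix B verifies (2.9)–(2.11).

We turn to the exact size of the stochastic error.

**A4.** $K$ is even, and A3(b) holds with $\sigma^2(x)=\mathbb E(e_t^2|X_t=x)$. With $q=\sigma^2f$ and

$$\Delta_T=\sup_{x\in\mathcal D}\int\bar K(u)\Big\{\Big|\frac{f(x+hu)}{f(x)}-1\Big|+\Big|\frac{q(x+hu)}{q(x)}-1\Big|\Big\}du,$$

we have

$$\kappa_T:=\Delta_T+\Gamma_T+\frac{\rho_T}{\sqrt{a_T}}+\frac{R_T}{\rho_T\sqrt{a_T}}\to0.$$

Let $n_T$ be the largest number of points of $\mathcal D$ at mutual distances at least $h$. Let $\mathbb G$ be a continuous, centered, stationary Gaussian field with covariance function $\varrho(u)=\int K(z)K(z+u)\,dz$. Put

$$\mathcal M_T=\sup_{x\in\mathcal D}\frac{\sqrt{Th^df(x)}}{\sigma(x)}\,|\hat g(x)-\tilde g(x)|,\qquad\mathcal S_T=\sup_{x\in\mathcal D}|\mathbb G(x/h)|.$$

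**THEOREM 2.2.** *Let A1–A4 hold.*

*(a) If $\liminf_T\log n_T/\log T>0$, then $\mathcal M_T/\sqrt{2\log n_T}\to(\int K^2)^{1/2}$ in probability.*

*(b) If $\kappa_T^{s/8}\log T\to0$, then $\sup_u|\mathsf P(\mathcal M_T\le u)-\mathsf P(\mathcal S_T\le u)|\to0$.*

**Remark 2.4.** Replacing $\mathcal D$ by $\{x\in\mathcal D:f(x)\le2a_T\}$ does not increase $\kappa_T$. If this subset satisfies the condition in (a), then

$$\sup_{x\in\mathcal D}|\hat g(x)-\tilde g(x)|\ge c\rho_T/\sqrt{a_T}$$

with probability tending to one. The stochastic rate in (2.7) is then exact for each individual process. We do not claim that our conditions on $\alpha$ and $v$ are the weakest that give this rate.

## 3. GENERAL RESULTS FOR KERNEL AVERAGES

In this section $e_t$ is any real process satisfying A3, not necessarily a regression error. For $H\in\mathcal H$, let

$$W_T(x)=\frac1{Th^d}\sum_{t=1}^Te_tH_t(x).$$

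**THEOREM 3.1.** *Let A1, A2(a), and A3 hold, and let $\zeta\in[T^{-2},1]$. With probability at least $1-C\zeta$, for all $x\in\mathcal D$,*

$$|W_T(x)-\mathbb EW_T(x)|\le C\big\{\sigma(x)\rho_T\sqrt{(1+\Gamma_T)f(x)}+R_T(\zeta)\big\},\tag{3.1}$$

*where $C$ depends only on $d,p,K,C_0$.*

For the next result, put $w(x)=\sigma(x)\sqrt{\pi(x)}$ and $\eta_T=\kappa_T^{s/8}\sqrt L$. Write $U_T\approx V_T$ if, for some $C$ and uniformly in $u$,

$$\mathsf P(U_T\le u)\le\mathsf P(V_T\le u+C\eta_T)+o(1),$$

and the same holds with $U_T$ and $V_T$ exchanged. This relation is transitive, and it holds whenever $U_T-V_T=o_P(\eta_T)$.

**THEOREM 3.2.** *Let A1, A2(a), A3, and A4 hold, with $\mathbb E(e_t|X_t)=0$. Then*

$$\mathcal M_T^*:=\sup_{x\in\mathcal D}\frac{|\sum_{t=1}^Te_tK_t(x)|}{\sqrt T\,w(x)}\approx\mathcal S_T.$$

**Remark 3.1.** The set $\mathcal D$ need not be a ball. If $f$ is Lipschitz and $1/T\le a\le1$, the ball of radius $1/2$ around any point of $\{f\ge a\}$ has probability at least $ca^{d+1}$. This level set therefore satisfies the covering condition in A2(a). Under the remaining conditions of Remark 2.3, this confirms for the regression estimator, with a better rate, the conjecture on level sets in Remark 3.2 of Li et al. (2012).

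## 4. ESTIMATION FAR INTO THE TAILS OF THE DESIGN

The factor $\mu_T$ in (2.3) is small on sets that are rarely visited. Applying Theorem 2.1 separately to layers of nearly constant density exploits this, and gives a moment condition that does not depend on $a_T$.

**B1.** A1 holds with compactly supported $K$. A3(a) holds with $\alpha(m)+v(m)\le C_0e^{-m/C_0}$.

**B2.** The density $f$ is positive and continuously differentiable, (2.8) holds, and

$$f(x)\le C_0\exp(-\|x\|^{1/C_0}/C_0),\qquad\|\nabla\log f(x)\|\le C_0(1+\|x\|)^{C_0}.$$

**B3.** $\sup_x\|g''(x)\|\le C_0$, and $\mathbb E(|e_t|^p|X_t)\le C_0$ for some $p>2+d/2$.

**PROPOSITION 4.1.** *Under B1–B3 there is $A<\infty$ with the following property. If $L^A/T\le a_T\le\frac12\max f$ and $h=\{L/(Ta_T)\}^{1/(d+4)}$, then*

$$\sup_{x:f(x)\ge a_T}|\hat g(x)-g(x)|=O_P\Big\{\Big(\frac{\log T}{Ta_T}\Big)^{2/(d+4)}\Big\},\tag{4.1}$$

*uniformly over $g$ satisfying B3.*

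The matching lower bound is a local version of the argument of Stone (1982); see also Gaïffas (2009).

**PROPOSITION 4.2.** *Let B2 hold, and let the $e_t$ be independent $N(0,1)$ variables, independent of $\{X_t\}$. Suppose that $T^{-\vartheta}\le a_T\le\frac12\max f$ for some $\vartheta<1$. Then, for some $c>0$ and all large $T$, every estimator $\check g$ satisfies*

$$\sup_{g:\|g''\|\le C_0}\mathsf P_g\Big\{\sup_{x:f(x)\ge a_T}|\check g(x)-g(x)|\ge c\Big(\frac{\log T}{Ta_T}\Big)^{2/(d+4)}\Big\}\ge\frac12.$$

**Remark 4.1.** With $a_T=L^A/T$, B2 implies that the expected number of observations outside the set in (4.1) is at most a power of $\log T$.

For a comparison under B1–B3, take a scalar standard normal regressor and the interval $|x|\le\sqrt{2\vartheta\log T}$. Ignoring logarithms, the best bound available from (1.1) is $T^{\vartheta-2/5}$, which vanishes only for $\vartheta<2/5$. The two propositions give the minimax rate $T^{-2(1-\vartheta)/5}$ for every $\vartheta\in(0,1)$.

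## REFERENCES

Adler, R.J. & J.E. Taylor (2007) *Random Fields and Geometry*. Springer.

Andrews, D.W.K. (1984) Non-strong mixing autoregressive processes. *Journal of Applied Probability* 21, 930–934.

Andrews, D.W.K. (1995) Nonparametric kernel estimation for semiparametric models. *Econometric Theory* 11, 560–596.

Belloni, A. & R.I. Oliveira (2018) A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bierens, H.J. (1983) Uniform consistency of kernel estimators of a regression function under generalized conditions. *Journal of the American Statistical Association* 78, 699–707.

Cattaneo, M.D., R.P. Masini, & W.G. Underwood (2022) Yurinskii's coupling for martingales. arXiv:2210.00362.

Chen, X. & T. Christensen (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics* 188, 447–465.

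Chernozhukov, V., D. Chetverikov, & K. Kato (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2786–2819.

Chernozhukov, V., D. Chetverikov, & K. Kato (2017) Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Dedecker, J. & C. Prieur (2005) New dependence coefficients. Examples and applications to statistics. *Probability Theory and Related Fields* 132, 203–236.

Einmahl, U. & D.M. Mason (2000) An empirical process approach to the uniform consistency of kernel-type function estimators. *Journal of Theoretical Probability* 13, 1–37.

Freedman, D.A. (1975) On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Gaïffas, S. (2009) Uniform estimation of a signal based on inhomogeneous data. *Statistica Sinica* 19, 427–447.

Giné, E., V. Koltchinskii, & L. Sakhanenko (2004) Kernel density estimators: Convergence in distribution for weighted sup-norms. *Probability Theory and Related Fields* 130, 167–198.

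Giné, E., V. Koltchinskii, & J. Zinn (2004) Weighted uniform consistency of kernel density estimators. *Annals of Probability* 32, 2570–2605.

Hansen, B.E. (2008) Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Ibragimov, I.A. (1962) Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

Jiang, W. (2009) On uniform deviations of general empirical risks with unboundedness, dependence, and high dimensionality. *Journal of Machine Learning Research* 10, 977–996.

Li, D., Z. Lu, & O. Linton (2012) Local linear fitting under near epoch dependence: Uniform consistency with convergence rates. *Econometric Theory* 28, 935–958.

Liu, W. & W.B. Wu (2010) Simultaneous nonparametric inference of time series. *Annals of Statistics* 38, 2388–2421.

Lu, Z. & O. Linton (2007) Local linear fitting under near epoch dependence. *Econometric Theory* 23, 37–70.

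Luo, T. & Z. Zhou (2026) Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Stute, W. (1984) The oscillation behavior of empirical processes: The multivariate case. *Annals of Probability* 12, 361–379.

Yuan, Z. & M. Spindler (2022) Bernstein-type inequalities and nonparametric estimation under near-epoch dependence. arXiv:2208.11433.

## APPENDIX A: Auxiliary Lemmas

The first lemma collects the published inequalities that we use.

**LEMMA A.1.**

*(a) (Ibragimov, 1962.) If real variables $U,V$ are bounded by one and measurable with respect to $\mathcal F_0$ and $\sigma(\varepsilon_t:t\ge m)$, respectively, then $|\mathrm{Cov}(U,V)|\le4\alpha(m)$.*

*(b) (Freedman, 1975.) If $(D_i,\mathcal G_i)$ are martingale differences with $|D_i|\le B$, then for $V,y>0$,*

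$$\mathsf P\Big(\Big|\sum_iD_i\Big|\ge\sqrt{2Vy}+2By,\ \ \sum_i\mathbb E(D_i^2|\mathcal G_{i-1})\le V\Big)\le2e^{-y}.$$

*(c) (Nazarov; see Chernozhukov et al., 2017.) The maximum of $N$ centered jointly Gaussian variables with variances at least $c^2$ falls in a given interval of length $\eta$ with probability at most $\eta(\sqrt{2\log N}+2)/c$.*

*(d) (Dudley, Borell, and Slepian; see Adler and Taylor, 2007, Chs. 1–2.) Let $S$ be the supremum of a separable centered Gaussian process with variances at most $V$ and covering numbers $N(r)$ in its $L_2$ metric. Then $\mathbb ES\le C\int_0^\infty\sqrt{\log N(r)}\,dr$ and, when this is finite, $\mathsf P(S>\mathbb ES+u)\le e^{-u^2/(2V)}$ for $u>0$. Raising the correlations of a centered Gaussian vector, with variances fixed, makes its maximum stochastically smaller.*

Lemmas A.2–A.4 assume A1, A2(a), and A3, and their constants depend only on $d,p,K,C_0$. These conditions give $|H|\le\bar K\le C$ for $H\in\mathcal H$ and, for $x\in\mathcal D$,

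$$\pi(x)/C_0\le\mathbb EK_t(x)\le C,\qquad\mathbb E\big[\{1+|e_t|/\sigma(x)\}^p\bar K_t(x)\big]\le C\pi(x).\tag{A.1}$$

Let $\chi_M(y)=\max\{-M,\min(y,M)\}$. For $M\ge1$ and $H\in\mathcal H$, put

$$\xi_t=\chi_M(e_t),\qquad Z_t(x)=\xi_tH_t(x)-\mathbb E[\xi_tH_t(x)],\qquad\mathcal PU=\mathbb E(U|\mathcal F_0)-\mathbb EU.$$

The bounds in the next lemma do not depend on the number of evaluation points.

**LEMMA A.2.** *For every finite $\mathcal N\subset\mathbb R^d$ and all $t,t'\ge2m$,*

$$\mathbb E\max_{x\in\mathcal N}|\mathcal PZ_t(x)|\le CM\bar\tau(m),\qquad\mathbb E\max_{x,y\in\mathcal N}|\mathcal P\{Z_t(x)Z_{t'}(y)\}|\le CM^2\bar\tau(m).$$

**Proof.** The centering constants are bounded by $CM$, so it suffices to prove both bounds for the uncentered variables. Changing a random function by at most $Q$, uniformly in its argument, changes the expected maximum of $|\mathcal P(\cdot)|$ by at most $2\mathbb EQ$. We make two such changes.

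First, replace $(\xi_t,X_t)$ by $(\xi_t^{(m)},X_t^{(m)})$, where $\xi_t^{(m)}=\chi_M(e_t^{(m)})$. This changes $\xi_tH_t(x)$ by at most

$$C|e_t-e_t^{(m)}|+CM\|X_t-X_t^{(m)}\|/h,$$

which has mean at most $CMv(m)/h$. Second, replace $H$ by its convolution $H^r$ with the $N(0,r^2I)$ density, where $0<r\le1$. This changes it by at most $CMr$. For products, both errors are multiplied by $CM$.

Fourier inversion gives $H^r(u)=\int e^{iz^\top u}\psi(z)\,dz$. By Plancherel's identity and the Cauchy–Schwarz inequality, $\|\psi\|_1\le Cr^{-d/2}$. If $\gamma=1$, then $\|\psi\|_1\le C$. The points $x,y$ now enter only through nonrandom factors of modulus one. Hence the maximum for the modified product is at most

$$\iint|\psi(z)\psi(z')|\,\Big|\mathcal P\Big\{\xi_t^{(m)}\xi_{t'}^{(m)}e^{i(z^\top X_t^{(m)}+z'^\top X_{t'}^{(m)})/h}\Big\}\Big|\,dz\,dz'.$$

The variable in braces is bounded by $M^2$ and depends only on $\varepsilon_j$, $j\ge m$. For real $U$ we have $\mathbb E|\mathcal PU|=\mathrm{Cov}(\mathrm{sign}\,\mathcal PU,U)$. Applying Lemma A.1(a) to real and imaginary parts bounds the expected integral by $8M^2\alpha(m)\|\psi\|_1^2$.

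The second expectation in the lemma is therefore at most $CM^2\{v(m)/h+r+\alpha(m)\|\psi\|_1^2\}$. With one factor, the same argument gives $CM\{v(m)/h+r+\alpha(m)\|\psi\|_1\}$. Let $r\downarrow0$ if $\gamma=1$ or $\alpha(m)=0$, and take $r=\alpha(m)^{1/(d+1)}$ otherwise. ■

**LEMMA A.3.** *For $x,y\in\mathcal D$,*

$$\mathbb EZ_0(x)^2\le Cw(x)^2,\qquad\sum_{j=1}^T|\mathbb E[Z_0(x)Z_j(y)]|\le Cw(x)w(y)\Gamma_T.$$

**Proof.** Since $|\xi_tH_t(x)|\le\sigma(x)\Lambda_t(x)$, (A.1) gives the first bound and also $|\mathbb E[Z_0(x)Z_j(y)]|\le Cw(x)w(y)\omega_j$. Put $m=\lceil j/2\rceil$. It remains to show, for every number $\tau>\tau(m)$, that

$$|\mathbb E[Z_0(x)Z_j(y)]|\le Cw(x)w(y)\{\tau/(h^da_T)\}^s.\tag{A.2}$$

If $\tau\ge h^da_T$, this follows from the Cauchy–Schwarz inequality. Otherwise let

$$M_1=\sigma(x)\{\pi(x)/\tau\}^{1/p},\qquad M_2=\sigma(y)\{\pi(y)/\tau\}^{1/p}.$$

Both are at least $1/C_0$. Write $\xi_0H_0(x)=A_1+B_1$ with $A_1=\chi_{M_1}(\xi_0)H_0(x)$. Split $\xi_jH_j(y)=A_2+B_2$ in the same way at level $M_2$.

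Then $|A_i|\le CM_i$, and A3(b) gives $\mathbb E|B_i|^k\le C\tau M_i^k$ for $k=1,2$. Each of the three covariances involving a $B_i$ is thus at most $C\tau M_1M_2$ in absolute value.

Replacing $(e_j,X_j)$ by $(e_j^{(m)},X_j^{(m)})$ changes $A_2$ by at most $CM_2v(m)/h$ in $L_1$. Since $j-m+1\ge m$, Lemma A.1(a) gives $|\mathrm{Cov}(A_1,A_2)|\le C\tau M_1M_2$ as well. Finally,

$$\tau M_1M_2=w(x)w(y)\big\{\tau/\sqrt{\pi(x)\pi(y)}\big\}^s,$$

which proves (A.2). ■

From now on, $\mathcal N\subset\mathcal D$ is a $T^{-3}$-net of $\mathcal D$ with $|\mathcal N|\le T^C$. It exists by A2(a). Since $h\ge1/T$,

$$\sum_{t=1}^T|Z_t(x)-Z_t(x')|\le CM/T\qquad\text{if }\|x-x'\|\le T^{-3}.\tag{A.3}$$

Let $I_1,I_2,\dots$ be integer intervals in $[1,T]$, of length at most $\ell$, with $\min I_{i+1}-\max I_i\ge2m$. Put $\mathcal G_i=\mathcal F_{\max I_i}$, with $\mathcal G_0$ trivial, and define

$$U_i(x)=\sum_{t\in I_i}Z_t(x),\qquad D_i(x)=U_i(x)-\mathbb E(U_i(x)|\mathcal G_{i-1}),\qquad V(x)=\sum_i\mathbb EU_i(x)^2,$$

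$$\Xi_1=\sum_i\max_{x\in\mathcal N}|\mathbb E(U_i(x)|\mathcal G_{i-1})|,$$

$$\Xi_2=\sum_i\max_{x,y\in\mathcal N}\big|\mathbb E(D_i(x)D_i(y)|\mathcal G_{i-1})-\mathbb E[U_i(x)U_i(y)]\big|.$$

**LEMMA A.4.** *(a) $\mathbb E\Xi_1\le CTM\bar\tau(m)$ and $\mathbb E\Xi_2\le CT\ell M^2\bar\tau(m)$.*

*(b) Let $\ell=2m$, $\zeta\in[T^{-2},1]$, and $\delta\ge mL/T+\bar\tau(m)/\zeta$. With probability at least $1-C\zeta$,*

$$\Big|\sum_iU_i(x)\Big|\le C\big\{\sqrt{V(x)L}+TM\delta\big\}\qquad\text{for all }x\in\mathcal D.$$

**Proof.** (a) The first bound follows from Lemma A.2 and stationarity. For the second, write the conditional covariance as the conditional product moment minus the product of conditional means. Lemma A.2 applies to each of the $\sum_i|I_i|^2\le T\ell$ product moments. The products of conditional means contribute at most $C\ell M\Xi_1$.

(b) By (a) and Markov's inequality, $\Xi_1\le TM\delta$ and $\Xi_2\le TmM^2\delta$ outside an event of probability $C\zeta$. At each $x\in\mathcal N$, apply Lemma A.1(b) with variance bound $V(x)+TmM^2\delta$, with $B=CmM$, and with $y=CL\ge\log(|\mathcal N|/\zeta)$. Outside a further event of probability $2\zeta$, all $x\in\mathcal N$ satisfy

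$$\Big|\sum_iU_i(x)\Big|\le TM\delta+C\big\{\sqrt{V(x)L}+M\sqrt{T\delta\,mL}+mML\big\}.$$

As $mL\le T\delta$, the claim holds on $\mathcal N$. By (A.3), passing to the nearest net point changes $\sum_iU_i$ and $\sqrt V$ by at most $CM/T$. This is absorbed because $T\delta\ge L$. ■

The last lemma is a variant of the comparison in Belloni and Oliveira (2018). In our form the third-order term is controlled by conditional variances.

**LEMMA A.5.** *Let $(D_i,\mathcal G_i)$ be finitely many martingale differences in $\mathbb R^N$ with coordinates bounded by $B$. Let $\Sigma$ be a covariance matrix with diagonal entries at most $C_1$, and let $\lambda_i\in[0,B^2]$ sum to one. Suppose that*

$$\Theta:=\sum_i\mathbb E\max_{k,l}|\mathbb E(D_{ik}D_{il}|\mathcal G_{i-1})-\lambda_i\Sigma_{kl}|\le1.$$

*Let $S=\max_k\sum_iD_{ik}$, and let $S'$ be the maximum of an $N(0,\Sigma)$ vector. If $L_*\ge\max(1,\log N)$ and $\eta\ge BL_*$, then for all $u$,*

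$$\mathsf P(S\le u)\le\mathsf P(S'\le u+2\eta)+C(\Theta L_*\eta^{-2}+BL_*^2\eta^{-3}),$$

*where $C$ depends only on $C_1$. The same holds with $S$ and $S'$ exchanged.*

**Proof.** Let $\beta=L_*/\eta$ and $F(y)=\beta^{-1}\log\sum_ke^{\beta y_k}$, so that $0\le F(y)-\max_ky_k\le\eta$. Choose a smooth $\phi$ with $1_{(-\infty,u+\eta]}\le\phi\le1_{(-\infty,u+2\eta]}$ and $|\phi^{(j)}|\le C\eta^{-j}$ for $j\le3$. Put $\Phi=\phi\circ F$. It suffices to compare the expectations of $\Phi$ at the two vectors.

The numbers $P_k(y)=\partial_kF(y)$ form a probability vector, and $\partial_{kl}F=\beta(P_k1_{k=l}-P_kP_l)$. Hence $\sum_{k,l}|\partial_{kl}\Phi|\le CL_*\eta^{-2}$.

The $j$th derivative of $F$ in direction $z$ is $\beta^{j-1}$ times the $j$th cumulant of $(z_k)$ under $(P_k)$. The third derivative of $\Phi$ in that direction is therefore at most $CL_*^2\eta^{-3}\sum_kP_k|z_k|^3$ in absolute value. By Jensen's inequality, for $0\le t\le1$,

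$$P_k(y+tz)\le P_k(y)e^{\beta|z_k-\bar z|},\qquad\bar z=\sum_lP_l(y)z_l.$$

So the remainder in the second-order expansion of $\Phi(y+z)$ about $y$ is at most

$$CL_*^2\eta^{-3}\sum_kP_k(y)|z_k|^3e^{\beta|z_k-\bar z|}.\tag{A.4}$$

Take independent $G_i\sim N(0,\lambda_i\Sigma)$, independent of the filtration. For each $i$, expand about $y=\sum_{j<i}D_j+\sum_{j>i}G_j$, once with $z=D_i$ and once with $z=G_i$. Condition on $\mathcal G_{i-1}$ and $(G_j)_{j>i}$. The first-order terms vanish. The expected differences of the second-order terms total at most $C\Theta L_*\eta^{-2}$.

For $z=D_i$, the sum in (A.4) has conditional mean at most $e^2B\max_k\mathbb E(D_{ik}^2|\mathcal G_{i-1})$, since $\beta B\le1$. The expectations of these bounds total at most $e^2B(C_1+\Theta)$.

For $z=G_i$, the variable $\beta(z_k-\bar z)$ is conditionally centered Gaussian with variance at most $4C_1$. By the Cauchy–Schwarz inequality, the sum has mean at most $C\lambda_i^{3/2}\le CB\lambda_i$. Telescoping over $i$ completes the proof. ■

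## APPENDIX B: Proofs of the Main Results

The results of Section 3 are proved first, since those of Sections 2 and 4 rest on them.

**Proof of Theorem 3.1.** Let $m$ attain $\delta=\delta_T(\zeta)$, and let $M=\{\mu_T/(\zeta\delta)\}^{1/p}$. Then

$$h^dR_T(\zeta)=M\delta=\mu_TM^{1-p}/\zeta.\tag{B.1}$$

If $M<1$, then $\mathbb E\sup_{\mathcal D}|W_T-\mathbb EW_T|\le2\mu_T/h^d\le2\zeta R_T(\zeta)$, and Markov's inequality gives the result.

Suppose that $M\ge1$. By the definition of $\mu_T$,

$$\mathbb E\sup_{x\in\mathcal D}\Big|Th^d\{W_T(x)-\mathbb EW_T(x)\}-\sum_{t=1}^TZ_t(x)\Big|\le2T\mu_TM^{1-p}=2\zeta TM\delta.\tag{B.2}$$

This supremum is thus at most $TM\delta$ with probability at least $1-2\zeta$.

Cut $\{1,\dots,T\}$ into consecutive blocks of length $2m$, the last possibly shorter. Apply Lemma A.4(b) to the odd blocks and to the even blocks. In both cases Lemma A.3 gives $V(x)\le CTw(x)^2(1+\Gamma_T)$. Dividing by $Th^d$ and using (B.1) gives (3.1). ■

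**Proof of Theorem 3.2.** Take $H=K$, and take $m,\delta,M$ as in the preceding proof with $\zeta=1$. Write $\kappa=\kappa_T$ and $w_*=(h^da_T)^{1/2}$. Then $w(x)\ge w_*/C_0$ on $\mathcal D$, and $w_*\le C$ by (A.1). Let $T$ be large.

*Step 1: sizes of the parameters.* The definition of $\kappa$ and (B.1) give

$$\sqrt{L/T}\le\kappa w_*,\qquad M\delta\le\kappa w_*\sqrt{L/T}\le\kappa^2w_*^2.\tag{B.3}$$

In particular $\kappa\ge cT^{-1/2}$. Since $M\delta=\mu_TM^{1-p}$ and $\mu_T\ge w_*^2/C_0$, we also have $M\ge1$. By (2.2),

$$mM\le\kappa w_*\sqrt{T/L},\qquad TM\bar\tau(m)\le TM\delta\le\kappa w_*\sqrt{TL}.\tag{B.4}$$

By A4, $\mathbb E[e_0^2K_0(x)]\ge w(x)^2/2$. Hölder's inequality and (A.1) then give $\mu_T\ge\mathbb E[|e_0|^pK_0(x)]\ge c\sigma(x)^p\pi(x)$. Therefore

$$\{\sigma(x)/M\}^p\le C\delta/\pi(x)\le C\kappa^2.\tag{B.5}$$

*Step 2: covariances.* For $x,y\in\mathcal D$, let $J=\mathbb E[e_0^2K_0(x)K_0(y)]$. By A4, both $J/w(x)^2$ and $J/w(y)^2$ equal $\varrho((x-y)/h)+O(\kappa)$, uniformly in $x,y$. So does their geometric mean $J/\{w(x)w(y)\}$. As $\varrho$ is continuous and $\varrho(0)>0$, it also follows that

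$$w(x)/w(y)=1+O(\kappa)\qquad\text{if }\|x-y\|\le T^{-3}.\tag{B.6}$$

By A3(b), the Cauchy–Schwarz inequality, and (B.5), replacing $e_0$ by $\xi_0$ changes $J$ by at most

$$CM^{2-p}\{\sigma(x)^p\pi(x)\sigma(y)^p\pi(y)\}^{1/2}\le C\kappa^{2s}w(x)w(y).$$

Since $\mathbb E(e_0|X_0)=0$, we have $|\mathbb E[\xi_0K_0(x)]|\le\mu_TM^{1-p}\le C\kappa w(x)$. Lemma A.3 controls the nonzero lags. Hence, uniformly over intervals $I\subset[1,T]$ and $x,y\in\mathcal D$,

$$\mathbb E\Big[\sum_{t\in I}Z_t(x)\sum_{t\in I}Z_t(y)\Big]=|I|\,w(x)w(y)\{\varrho((x-y)/h)+O(\kappa^s)\}.\tag{B.7}$$

*Step 3: reduction to a martingale.* Theorem 3.1 gives $\mathcal M_T^*=O_P(\sqrt L)$. By (B.2) and (B.4), replacing $e_tK_t(x)$ by $Z_t(x)$ changes $\mathcal M_T^*$ by $O_P(\kappa\sqrt L)$. By (A.3), (B.4), and (B.6), then replacing $\mathcal D$ by $\mathcal N$ changes it by the same order.

Let $k=\lceil\kappa^{-1/2}\rceil$. Cut $\{1,\dots,T\}$ into alternating long and short blocks of lengths $2km$ and $2m$, beginning with a long one. The last block may be incomplete.

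The short blocks have total length at most $T/k$. Apply Lemmas A.3 and A.4(b) to them, with $\zeta=\kappa^{1/2}$ and with $\delta/\zeta$ in place of $\delta$. Their normalized contribution is $O_P(\kappa^{1/4}\sqrt L)$.

For the long blocks $I_i$, Lemma A.4(a) and (B.4) give

$$\mathbb E\Xi_1\le C\kappa w_*\sqrt{TL},\qquad\mathbb E\Xi_2\le Ck\kappa^2Tw_*^2.\tag{B.8}$$

Consequently,

$$\mathcal M_T^*=\max_{x\in\mathcal N}\frac{|\sum_iD_i(x)|}{\sqrt T\,w(x)}+o_P(\eta_T).$$

*Step 4: Gaussian comparison.* Apply Lemma A.5 to the vectors with coordinates $\pm D_i(x)/\{\sqrt Tw(x)\}$, $x\in\mathcal N$. Let $\Sigma$ be the covariance matrix of $(\pm\mathbb G(x/h))_{x\in\mathcal N}$, and let $\lambda_i=|I_i|/\sum_j|I_j|$.

By (B.4), we may take $B=C\kappa^{1/2}/\sqrt L$. By (B.3), $\lambda_i\le4km/T\le4k\delta/L\le B^2$. Also $\sum_i|\lambda_i-|I_i|/T|\le1/k$, so (B.7) and (B.8) give $\Theta\le C\kappa^{s/2}$.

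With $L_*=CL$ and $\eta=\eta_T$, we have $\eta\ge BL_*$. The error in Lemma A.5 is at most $C(\kappa^{s/4}+\kappa^{1/2-3s/8})\to0$. Thus

$$\mathcal M_T^*\approx\mathcal S_T':=\max_{x\in\mathcal N}|\mathbb G(x/h)|.$$

Finally, A1 gives $\mathbb E\{\mathbb G(u)-\mathbb G(u')\}^2\le C\|u-u'\|$. Apply Lemma A.1(d) to the increments of $\mathbb G$ on balls of radius $T^{-2}$, and take a union bound over $\mathcal N$. This gives $\mathcal S_T-\mathcal S_T'=O_P(\sqrt L/T)=o_P(\eta_T)$. ■

**Proof of Theorem 2.1.** Let $\mathbf z_t=(1,(X_t-x)^\top/h)^\top$ and $\iota=(1,0,\dots,0)^\top$, and put

$$\mathbf S(x)=\frac1{Th^d}\sum_tK_t(x)\mathbf z_t\mathbf z_t^\top,\qquad\mathbf W(x)=\frac1{Th^d}\sum_tK_t(x)\mathbf z_te_t.$$

Then $\mathbb E\mathbf S=f\Omega$ and $\mathbb E\mathbf W=0$.

Apply Theorem 3.1 to the entries of $\mathbf W$. Apply it also to every $H\in\mathcal H$ with $e_t$ and $\sigma$ both replaced by $1$. This replacement preserves A3 and increases $\Gamma_T$ and $R_T(\zeta)$ by at most constant factors. All the resulting bounds hold together with probability at least $1-C\zeta$.

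On that event, if $c$ is small enough, every $x$ satisfying (2.5) has $\|\mathbf S(x)/f(x)-\Omega(x)\|\le1/(2C_0)$, and

$$\|\mathbf S(x)^{-1}\|\le\frac{2C_0}{f(x)},\qquad\frac1{Th^d}\sum_t\bar K_t(x)\le Cf(x).$$

Since $\hat g-\tilde g=\iota^\top\mathbf S^{-1}\mathbf W$, (3.1) gives the last two terms of (2.4). The fit reproduces linear functions, so A2(b) gives

$$|\tilde g(x)-g(x)|\le\|\mathbf S(x)^{-1}\|\,\frac{b(x)h^2}{Th^d}\sum_t\bar K_t(x)\le Cb(x)h^2.$$

This proves (2.4).

Under (2.6), fix $\zeta$ and use $R_T(\zeta)\le R_T/\zeta$. Condition (2.5) then holds on all of $\mathcal D$ for large $T$, and (2.7) follows. The almost sure statement follows from the Borel–Cantelli lemma. ■

**Proof of Theorem 2.2.** By Theorem 3.1, A4, and the symmetry of $K$, uniformly on $\mathcal D$,

$$\frac{\mathbf S(x)}{f(x)}=\mathrm{diag}\Big(1,\int uu^\top K(u)\,du\Big)+O_P(\kappa_T),\qquad\frac{\|\mathbf W(x)\|}{\sigma(x)\sqrt{f(x)}}=O_P(\rho_T).$$

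Hence $\mathcal M_T-\mathcal M_T^*=O_P(\kappa_T\sqrt L)$. By Theorem 3.2 and its proof, $\mathcal M_T\approx\mathcal S_T'\approx\mathcal S_T$.

(a) Here $\eta_T=o(\sqrt{\log n_T})$, so it suffices to prove the limit for $\mathcal S_T$. The set $\mathcal D/h$ is covered by $n_T$ unit balls. Stationarity and Lemma A.1(d) give

$$\mathsf P(\mathcal S_T>C+u)\le2n_T\exp\{-u^2/(2\varrho(0))\}.$$

As $\varrho(0)=\int K^2$, this is the required upper bound.

For fixed $r\ge1$, greedy selection gives at least $c_rn_T$ points of $\mathcal D/h$ at mutual distances at least $r$. Their correlations are at most $\varrho_r=\sup_{\|u\|\ge r}\varrho(u)/\varrho(0)$, which tends to zero as $r\to\infty$. By Slepian's inequality, $\mathcal S_T$ stochastically dominates

$$\sqrt{\varrho(0)}\Big\{\sqrt{1-\varrho_r}\max_{1\le i\le c_rn_T}N_i+\sqrt{\varrho_r}\,N_0\Big\},$$

where the $N_i$ are independent standard normal variables. Divide by $\sqrt{2\log n_T}$, let $T\to\infty$, and then let $r\to\infty$.

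(b) By Lemma A.1(c), $\mathcal S_T'$ falls in any interval of length $C\eta_T$ with probability $O(\eta_T\sqrt L)=O(\kappa_T^{s/8}L)=o(1)$. The distribution functions of $\mathcal M_T$ and $\mathcal S_T$ are therefore both uniformly within $o(1)$ of that of $\mathcal S_T'$. ■

**Proof of (2.9) and (2.10).** By (A.1) and the Cauchy–Schwarz inequality, $\omega_j\le C$ for all $j$. For $j\ge j^*$, (2.8), A2(a), and the same inequality give $\mathbb E[\bar K_0(x)\bar K_j(y)]\le Ch^d\sqrt{\pi(x)\pi(y)}$. Hölder's inequality then yields

$$\mathbb E[\Lambda_0(x)\Lambda_j(y)]\le C\{\pi(x)\pi(y)\}^{1/p}\{\mathbb E[\bar K_0(x)\bar K_j(y)]\}^s\le Ch^{ds}\sqrt{\pi(x)\pi(y)}.$$

As $f$ is bounded, $\omega_j\le Ch^{ds}$ for $j\ge j^*$. The first line of (2.9) now follows from

$$\sum_{j\ge1}\min\{1,(J/j)^r\}\le\frac{rJ}{r-1},\qquad J>0,\quad r>1.\tag{B.9}$$

For the second line, take $m=\lceil\max\{(T/L)^{1/(\gamma\theta+1)},(T/(hL))^{1/(\nu+1)}\}\rceil$.

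In the geometric case, the terms of $\Gamma_T$ with $j>CL$ sum to at most $1/T$ when $C$ is large. The choice $m=\lceil CL\rceil$ bounds $\delta_T(\zeta)$. ■

**Proof of (2.11).** Let $y=h^d\rho_T$, $p'=p/(p-1)$, and $Q=T^{1-1/p}y/L$. The integer part of $Q$ is the sequence $M_T$ of Li et al. (2012).

Their condition (2.6) forces $\theta(p-2)/(p+2)>2$, hence $\theta s>2$. Their A4(a) provides $m_T\to\infty$ such that

$$m_T=o(\min\{Q,h^{-d}\}),\qquad m_T^{-\nu}=O(hy),\qquad(m_T^{-\nu}/h)^s=o(h^{2d}).$$

These imply $Q^{-\nu}=o(hy)$ and $\nu s>2+s/d$. In their A4(b), $\beta_1(1/2-1/p)\ge3/4+d/2$ and $\beta_2\ge d(d+1)/2$. That condition therefore implies $Q^{-\theta}=o(y^{d+1})$.

Take $m=\lceil Q^{p'}\rceil$, and note that $Q^{p'}=Ty^{p'}/L^{p'}$. Each of $mL/T$, $\alpha(m)^\gamma$, and $v(m)/h$ is then $o(y^{p'})$. Thus $R_T=o(\rho_T)$.

Next, $\omega_j\le Ch^d/a_T$ for $j\ge j^*$. By (B.9),

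$$\Gamma_T\le C+Ca_T^{-1}h^d\big\{h^{-(d+d/s)/\theta}+h^{-(d+1+d/s)/\nu}\big\}.$$

Since $h\to0$, $\theta s>2$, and $\nu s>2+s/d$, the last term is $o(1/a_T)$. ■

**Proof of Proposition 4.1.** Let $A'$ denote exponents that may change between occurrences but do not depend on $A$. Put $N=Ta_T\ge L^A$. Then $h\le L^{-(A-1)/(d+4)}$, $Th^da_T=L/h^4\ge1$, and $\rho_T/\sqrt{a_T}=h^2$.

By B2, the unit neighborhood of $\{f\ge1/T\}$ lies in a ball of radius $CL^{A'}$, on which $\|\nabla\log f\|\le CL^{A'}$. For large $A$ and $T$, it follows that

$$1/2\le f(x+hu)/f(x)\le2\qquad\text{whenever }f(x)\ge a_T\text{ and }K(u)>0.$$

Split $\{f\ge a_T\}$ into its $O(L)$ nonempty layers $\{a\le f<2a\}$, where $a=2^ka_T$. Conditions A2 and A3 hold on every layer, with common constants and with $b,\sigma$ constant. On such a layer, $\mu_T\le CaL^{A'}$.

Take $\zeta=L^{-2}$. For large $A$, (2.10) gives $\Gamma_T\le C$ and $\delta_T(\zeta)\le CL^2/T$. Therefore

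$$\frac{R_T(\zeta)}{ah^2}\le CL^{A'}h^{-d-2}(Ta)^{1/p-1}\le CL^{A'}N^{1/p-2/(d+4)}.$$

The exponent of $N$ is negative by B3, so the right side is bounded when $A$ is large. As $h\to0$, (2.5) holds on each layer for large $T$. Theorem 2.1 bounds the error there by $Ch^2$ outside an event of probability $CL^{-2}$. A union bound over the layers proves (4.1). ■

**Proof of Proposition 4.2.** Choose $x_0$ with $f(x_0)=2a_T$. By B2, $a_T\le f\le4a_T$ on a ball of radius $cL^{-A'}$ around $x_0$. The quantity $h=\{L/(Ta_T)\}^{1/(d+4)}$ is at most a negative power of $T$ for large $T$. The ball therefore contains $n\ge T^{c_1}$ disjoint balls of radius $h$, with centers $x_1,\dots,x_n$, for some $c_1>0$.

Let $\phi$ be smooth and supported in the unit ball, with $\phi(0)=1$. Put

$$g_k(x)=c_2h^2\phi((x-x_k)/h).$$

For small $c_2$, we have $\|g_k''\|\le C_0$. Distinct $g_k$ are at least $c_2h^2$ apart in the supremum norm on $\{f\ge a_T\}$. Conditioning on the regressors shows that the Kullback–Leibler divergence between two of the corresponding sample laws is

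$$\tfrac T2\,\mathbb E\{g_k(X_0)-g_l(X_0)\}^2\le Cc_2^2Ta_Th^{d+4}=Cc_2^2L.$$

By Fano's inequality, every rule for identifying $k$ has maximal error probability at least

$$1-\frac{Cc_2^2L+\log2}{\log n},$$

which exceeds $1/2$ for small $c_2$ and large $T$. An estimate with uniform error below $c_2h^2/2$ identifies $k$, so the proposition follows. ■
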